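# A minimax estimator of the tail dependence function for right-truncated data with a random threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lynden-Bell integral estimators of the tail index are asymptotically normal when the truncating tail is the heavier one, that is, when $\gamma_1<\gamma_2$. We turn to multivariate extremes, for a random vector that is recorded only when it lies below an independent one. We assume continuous, strictly increasing margins and a doubling condition on the probability of being recorded. For second-order classes in any dimension $d\ge2$, we determine the minimax rate for the stable tail dependence function, at arguments whose nonzero coordinates stay away from zero. An explicit estimator with a random threshold attains this rate when its level is suitably chosen. For two Pareto-type components with independent Pareto-type truncation, the usual rate is attainable if and only if $\gamma_1\le\gamma_2$ in both components. On that side of the transition, we prove asymptotic normality for smooth dependence functions and negligible bias. For power-law truncation with a known bound on its strength, a data-driven level loses at most a factor $\log^2n$.

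## 1. Introduction

Let $\mathbf X\in(0,\infty)^d$ and $\mathbf Y\in[0,\infty]^d$ be independent random vectors with distribution functions (df's) $\mathbf F$ and $\mathbf G$. Inequalities, maxima and minima of vectors are componentwise. We write $\mathbf e:=(1,\dots,1)$ and denote the unit vectors by $\mathbf e_j$.

A copy of $(\mathbf X,\mathbf Y)$ is recorded if and only if $\mathbf X\le\mathbf Y$, an event of probability $p$. Taking $\mathbf Y_j\equiv\infty$ leaves the $j$th component unconstrained. We condition on the number $n$ of recorded couples $(X_i,Y_i)$, which are then independent and identically distributed. Throughout, each margin $\mathbf F_j$ is continuous and strictly increasing on $(0,\infty)$, and no $\mathbf Y_j$ has an atom in $(0,\infty)$.

For $d=1$, let $\gamma_1$ and $\gamma_2$ be the tail indices of $\mathbf X$ and $\mathbf Y$. Gardes and Stupfler (2015) estimated $\gamma_1$ by combining two Hill statistics. Worms and Worms (2016) and Benchaira et al. (2016) used the product-limit estimators of Lynden-Bell (1971) and Woodroofe (1985), respectively. Haouas et al. (2016) then equipped the Lynden-Bell version with a random threshold. The last three papers require $\gamma_1<\gamma_2$, whereas the first estimator is consistent without it. We ask whether this inequality marks a real limit on what truncated data reveal about extremes. It does so once tail dependence is the target.

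From now on $d\ge2$. Put $\overline{\mathbf F}_j:=1-\mathbf F_j$, let $\mu$ be the law of $\mathbf U:=(\overline{\mathbf F}_j(\mathbf X_j))_{j\le d}$, and set $A_x:=\{u:u_j<x_j\text{ for some }j\}$. We assume that the stable tail dependence function
$$\ell(x):=\lim_{t\downarrow0}t^{-1}\mu(A_{tx}),\qquad x\in[0,\infty)^d,\tag{1.1}$$
exists. It is homogeneous of degree one, subadditive and 1-Lipschitz in each coordinate. Moreover, $t^{-1}\mu(t\,\cdot)$ converges vaguely on $[0,\infty]^d\setminus\{\infty\mathbf e\}$ to a measure $\nu$ with Lebesgue margins, such that $\nu(A_x)=\ell(x)$ and $\nu(cE)=c\nu(E)$ (de Haan and Ferreira, 2006, Chapter 6). In particular,
$$\beta(t):=\sup_{x\in[0,3]^d}|t^{-1}\mu(A_{tx})-\ell(x)|\to0\quad\text{as }t\downarrow0.$$

For complete data, Drees and Huang (1998) found the best attainable rate for $\ell$ when $d=2$. Einmahl et al. (2012) obtained the limit law of the empirical estimator in any dimension, and Bücher et al. (2026) treat high dimensions. Bladt (2026) studies multivariate extremes under random censoring, where every individual leaves a record. Gürler (1996) and van der Laan (1996) estimate a bivariate distribution from truncated data. We know of no earlier rate, limit law or lower bound for $\ell$ under random truncation.

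The univariate estimators cannot be applied one coordinate at a time. Suppose that $\mathbf X_1=\mathbf X_2$, $\mathbf Y_1\equiv\infty$ and $\mathbf Y_2$ has tail index $\gamma_2$. The first coordinate then looks untruncated, so its Lynden-Bell integral estimator is Hill's estimator. This converges to $\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ instead of $\gamma_1$.

To describe the truncation, put $\mathbf V:=(\overline{\mathbf F}_j(\mathbf Y_j))_{j\le d}$ and $g(u):=\mathbf P(\mathbf V\le u)$. Thus $g(u)$ is the probability of recording a point whose marginal tail probabilities are $u$. We assume that, for some $D\ge1$,
$$g(u/2)\ge g(u)/D,\qquad u\in(0,1]^d.\tag{1.2}$$
This allows polynomial decay of any order, and dependence between the components of $\mathbf Y$.

The tuning parameter is a level $t$. The number of extremes used is of order $k:=nt\,g(t\mathbf e)$. We call $t$ *admissible* if
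$$t\le(\log n)^{-2}\quad\text{and}\quad k\ge\exp\sqrt{\log n}.$$
The estimator is built in three steps.

*Weights.* For $z\le y$, let $R(z,y):=\#\{i:X_i\le z,\ Y_i\ge y\}$. Then $R(z,z)$ is the size of Lynden-Bell's risk set, and
$$\mathbf ER(z,y)=np^{-1}\mathbf F(z)\mathbf P(\mathbf Y\ge y).\tag{1.3}$$
With $\lambda:=t^{-1}\log^2n$, define the inverse-probability weighted measure
$$\widehat\mu_z(E):=\sum_{i=1}^n\frac{\mathbf 1\{X_i\in E,\ X_i\not\le z,\ Y_i\ge z\}}{\lambda+R(z,X_i\vee z)}.$$

*Random threshold.* Among the points $z\in(0,\infty)^d$ with $R(z,z)\ge\lambda$, let $Z=Z(t)$ minimize
$$\Psi(z):=\max_j|t^{-1}\widehat\mu_z(x_j>z_j)-4|.$$
This criterion takes finitely many values. If no point qualifies, we set the estimator to zero. Put $\widehat Q_j(0):=\infty$ and $\widehat Q_j(s):=\inf\{\xi>0:\widehat\mu_Z(x_j>\xi)\le ts\}$ for $s>0$. The weighted empirical tail dependence function is
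$$\widehat L(y):=t^{-1}\widehat\mu_Z\big(x_j>\widehat Q_j(y_j)\text{ for some }j\big).$$

*Largest increment.* The mass lying beyond the largest observations cannot be estimated accurately. We shall see that this error translates the graph of $\widehat L$ by an unknown vector. On the other hand, $\ell(x+y)-\ell(y)\le\ell(x)$, with equality at $y=x$. So $\ell(x)$ is a largest increment, and a translation does not affect it. We therefore define
$$\widehat\ell_t(x):=\max\Big\{\widehat L(x+y)-\widehat L(y):\ |y_j-x_j|\le x_j/\log n,\ j\le d\Big\}.$$
The identity behind this step is the recession formula of convex analysis (Rockafellar, 1970, Section 8). For complete data, Fougères et al. (2015) exploited homogeneity at several scales to reduce bias.

Section 2 states the results and Section 3 works them out for Pareto-type models. The proofs occupy Section 4.

## 2. Main results

Fix $0<\delta<1$ and let $\|\cdot\|_\delta$ be the supremum norm over $(\{0\}\cup[\delta,1])^d$. It controls the extremal coefficients of all subvectors of $\mathbf X$. For $0<s,t\le1$, define
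$$g_*(t,s):=\min_jg\big(st\mathbf e+(1-s)t\mathbf e_j\big),\qquad \varepsilon_n(t):=\sup_{0<s\le1}\min\Big\{s,\sqrt{\frac{s}{nt\,g_*(t,s)}}\Big\}.$$
To interpret this, consider the points with one coordinate at level $t$ and all the others at level $st$. They may carry a fraction $s$ of a marginal tail. The two terms of the minimum are the costs of ignoring this mass and of estimating it.

**Theorem 2.1.** *Assume (1.1) and (1.2). There are $C,c,n_0>0$, depending only on $d,D,\delta$, such that for all $n\ge n_0$, admissible $t$ and $M\ge1$,*
$$\mathbf P\Big(\|\widehat\ell_t-\ell\|_\delta>M\{\varepsilon_n(t)+\beta(t)\}\Big)\le C/M+Ck^{-c}.$$
*In particular, $\|\widehat\ell_t-\ell\|_\delta\overset{\mathbf P}\to0$ along every sequence of admissible levels.*

The next theorem shows that this bound is sharp for every truncation mechanism satisfying (1.2). Let $g_0$ be a df on $[0,1]^d$ that satisfies (1.2) and whose margins have no atom in $(0,1)$. Fix $\rho>0$ and $K\ge\max(D,4^{1+\rho}d)$. Let $\mathcal P$ be the class of couples $(\mathbf F,\mathbf G)$ for which $g_0/K\le g\le Kg_0$ and the second-order condition
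$$|\mu(A_u)-\ell(u)|\le K\max_ju_j^{1+\rho},\qquad u\in[0,1]^d,\tag{2.1}$$
holds. With $\varepsilon_n$ computed from $g_0$, put
$$r_n:=\inf_{0<t\le1}\max\{\varepsilon_n(t),t^\rho\}.$$

**Theorem 2.2.** *The minimax rate over $\mathcal P$ is $r_n$. More precisely, for $t_n:=(2r_n)^{1/\rho}$,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}\mathbf P\big(\|\widehat\ell_{t_n}-\ell\|_\delta>Mr_n\big)=0.$$
*Conversely, there is $c>0$ such that every sequence of estimators $\widetilde\ell_n$ satisfies*
$$\liminf_{n\to\infty}\sup_{\mathcal P}\mathbf P\big(|\widetilde\ell_n(\mathbf e)-\ell(\mathbf e)|\ge cr_n\big)\ge1/4.$$

The lower bound uses couples with a common $\mathbf G$ and with Pareto-type margins of a common index. Knowing the truncation law and the tail indices therefore does not improve the rate.

Suppose that $g_*(t,s)\asymp t^as^b$ on $(0,1]^2$, where $\asymp$ means that the ratio is bounded away from $0$ and $\infty$. Then $k\asymp nt^{1+a}$ and, for $k\ge1$,
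$$\varepsilon_n(t)\asymp k^{-1/\max(2,1+b)},\qquad r_n\asymp n^{-\rho/\{1+a+\rho\max(2,1+b)\}}.\tag{2.2}$$
The *usual rate* is the one obtained by balancing $k^{-1/2}$ against $t^\rho$, namely $n^{-\rho/(1+a+2\rho)}$. By (2.2), it is attainable over $\mathcal P$ if and only if $b\le1$. The next result covers this side of the transition, including its boundary.

**Theorem 2.3.** *Assume (1.1), (1.2) and the following conditions:*

*(i) $g_*(t,s)\ge c_0\,s\,g(t\mathbf e)$ on $(0,1]^2$, for some $c_0>0$;*

*(ii) $g(tw)/g(t\mathbf e)\to\psi(w)$ as $t\downarrow0$, for a continuous function $\psi$ on $(0,\infty)^d$;*

*(iii) $\ell$ is continuously differentiable on $(0,\infty)^d$.*

*If $t=t_n$ is admissible and $\sqrt k\,\beta(t)\to0$, then, in the space of bounded functions on $[\delta,1]^d$,*
$$\sqrt{k/p}\,\big(\widehat\ell_t(x)-\ell(x)\big)\overset{\mathcal D}\to\mathbf W(A_{2x}\setminus A_x)-\sum_{j=1}^d\partial_j\ell(x)\,\mathbf W(x_j\le w_j<2x_j).$$
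*Here $\mathbf W$ is a centred Gaussian process with covariance $\mathbf E[\mathbf W(E)\mathbf W(E')]=\int_{E\cap E'}\nu(dw)/\psi(w\wedge4\mathbf e)$, which is finite for the sets involved.*

Finally, we choose the level from the data in the power case, given an upper bound $\bar a$ on $a$. Put $t_0:=n^{-1/(4+4\bar a)}$. Let $z^j$ take its $j$th coordinate from $Z(t_0)$ and its other coordinates from $Z(t_0^2)$. Define $\widehat a$ and $\widehat b$ by
$$R(Z(t_0),Z(t_0))=nt_0^{\widehat a},\qquad\min_jR(z^j,z^j)=nt_0^{\widehat a+\widehat b},$$
and set $\widehat\varepsilon(t):=(nt^{1+\widehat a})^{-1/\max(2,1+\widehat b)}$. Let $\mathcal T$ consist of the levels $t=2^{-m}\in[1/n,(\log n)^{-2}]$ with $nt^{1+\widehat a}\ge\exp(2\sqrt{\log n})$. Following Lepskii (1990), let $\widehat t$ be the largest $t\in\mathcal T$ such that
$$\|\widehat\ell_t-\widehat\ell_{t'}\|_\delta\le\widehat\varepsilon(t')\log^2n\quad\text{for all }t'\in\mathcal T\text{ with }t'\le t.$$
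If one of these quantities is undefined, $\widehat t$ is arbitrary.

**Theorem 2.4.** *Assume (1.2), (2.1) and $g_*(t,s)\asymp t^as^b$ with $a\le\bar a$. Then $\|\widehat\ell_{\widehat t}-\ell\|_\delta=O_{\mathbf P}(r_n\log^2n)$, with $r_n$ as in (2.2).*

## 3. Illustration with Pareto-type models

Suppose that $\mathbf P(\mathbf X_j>x)$ and $\mathbf P(\mathbf Y_j>x)$ are asymptotic to positive multiples of $x^{-1/\gamma_{1j}}$ and $x^{-1/\gamma_{2j}}$. Put $a_j:=\gamma_{1j}/\gamma_{2j}$, with $a_j:=0$ for an unconstrained component.

If the components of $\mathbf Y$ are independent, then $g(u)\asymp\prod_ju_j^{a_j}$, so
$$a=\sum_ja_j,\qquad b=\sum_ja_j-\min_ja_j.$$
If a single variable truncates all the components, then $g(u)\asymp\min_ju_j^{a_j}$, so $a=b=\max_ja_j$. Both models satisfy (1.2) and condition (ii) of Theorem 2.3.

In the first model with $d=2$, and in the second with any $d\ge2$, we conclude that *the usual rate is attainable if and only if $\gamma_{1j}\le\gamma_{2j}$ for every $j$.*

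With independent truncation, the requirement becomes stricter as $d$ grows. Take in every coordinate the Burr laws simulated by Haouas et al. (2016), for which $p_1:=\mathbf P(\mathbf X_j\le\mathbf Y_j)=\gamma_2/(\gamma_1+\gamma_2)$. Then $b\le1$ is equivalent to $d(1-p_1)\le1$. Table 1 gives the resulting exponents.

| $p_1$ | $d=2$ | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|
| 0.90 | 0.310 | 0.300 | 0.281 | 0.243 |
| 0.70 | 0.259 | 0.233 | 0.171 (0.194) | 0.099 (0.137) |
| 0.55 | 0.216 | 0.164 (0.183) | 0.107 (0.141) | 0.057 (0.089) |

Table 1. Exponent of $1/n$ in the minimax rate for $\rho=1$, computed from (2.2). The exponent of the usual rate is in parentheses where that rate is unattainable. Complete data give $1/3$.

## 4. Proofs

Unless otherwise stated, $C$ and $c$ are positive constants depending only on $d,D,\delta$, the level $t$ is admissible, and $n$ is large. We write $\varepsilon:=\varepsilon_n(t)$ and $\beta:=\beta(t)$.

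We apply $\overline{\mathbf F}_j$ to the $j$th coordinates. The data become $(U_i,V_i)$, with law
$$P(du,dv)=p^{-1}\mathbf 1\{v\le u\}\,\mu(du)\,g(dv)$$
and empirical measure $\mathbb P_n$. We regard $\widehat\mu_z$ as a measure in $u$. A threshold $z$ corresponds to $\tau:=(\overline{\mathbf F}_j(z_j))_j$, and we put $\zeta:=\tau/t$.

With $\alpha:=\log_2D$, condition (1.2) gives
$$g(su)\ge D^{-1}s^\alpha g(u),\qquad0<s\le1.\tag{4.1}$$
Hence $p\ge g(\mathbf e/(2d))/2\ge c$. Put $\sigma:=k^{-1/(\alpha+2)}$, which tends to zero faster than any power of $1/\log n$. For $s>\sigma$ we have $nt\,g_*(t,s)\ge nt\,g(\sigma t\mathbf e)\ge1/(D\sigma^2)$. Considering also $s=1$, we get
$$k^{-1/2}\le\varepsilon\le\sqrt D\,\sigma.\tag{4.2}$$

We use three standard facts.

**(F1)** There is an event $\Omega_n$, of probability at least $1-1/n$, on which every box $E\subset[0,1]^{2d}$ satisfies
$$|n\mathbb P_n(E)-nP(E)|\le C\big(\sqrt{nP(E)\log n}+\log n\big).$$
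This follows from the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1).

**(F2)** Let a class of functions have envelope $\Phi$. Suppose that, for each $0<\xi\le1$, it is covered by $(C/\xi)^C$ brackets of $L^2(P)$-size $\xi\|\Phi\|_2$. Then $\mathbf E\sup_f|(\mathbb P_n-P)f|\le C'n^{-1/2}\|\Phi\|_2$ (van der Vaart, 1998, Corollary 19.35).

**(F3)** Let $\{f_{n,\theta}\}$ be such classes, indexed by a compact Euclidean set, with envelopes $\Phi_n$. Assume that:

- $P\Phi_n^2=O(1)$ and $P\Phi_n^2\mathbf 1\{\Phi_n>\xi\sqrt n\}\to0$ for all $\xi>0$;
- $P(f_{n,\theta_n}-f_{n,\theta'_n})^2\to0$ whenever $\theta_n-\theta'_n\to0$;
- the covariances converge.

Then $\sqrt n(\mathbb P_n-P)f_{n,\theta}$ converges weakly to a Gaussian process with continuous paths (van der Vaart, 1998, Theorem 19.28).

Write $R_i:=R(z,X_i\vee z)$ and $\bar R_i:=np^{-1}\mathbf F(z)g(U_i\wedge\tau)$. By (1.3) and (F1), on $\Omega_n$ we have, for all $z$ and $i$,
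$$\lambda+R_i\ge\frac{\lambda+\bar R_i}2,\qquad\Big|\frac{\bar R_i}{\lambda+R_i}-1\Big|\le C\Big(\frac\lambda{\bar R_i}+\sqrt{\frac{\log n}{\bar R_i}}\Big).\tag{4.3}$$

### 4.1. Three lemmas

The first lemma locates the threshold.

**Lemma 4.1.** *There is $B=B(d,D)\ge5$ such that, with probability at least $1-n^{-1/2}$, every $z$ with $R(z,z)\ge\lambda$ and $\Psi(z)\le1$ satisfies $\zeta\in[1/B,B]^d$.*

*Proof.* We work on $\Omega_n$. Let $\tau_j$ be the largest coordinate of $\tau$, and put $N_j:=\#\{i:U_{ij}<\tau_j,\ V_i\le\tau\}$. Each point counted by $N_j$ has weight at least $1/(2R(z,z))$, so $N_j\le10tR(z,z)$. Since $tR(z,z)\ge\log^2n$, applying (F1) to both counts gives
$$\int_{u_j<\tau_j}g(u\wedge\tau)\,\mu(du)\le Ct\,g(\tau).$$
The set $\{u_j<\tau_j,\ u\ge\tau/(2d)\}$ has $\mu$-measure at least $\tau_j/2$. By (4.1), the integral is therefore at least $c\tau_jg(\tau)$. Thus $\tau\le Ct\mathbf e$, and so $\mathbf F(z)\ge1/2$.

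For the lower bound, consider the $O(\log^dn)$ vectors $\tau'\in[n^{-2},1]^d$ whose coordinates are powers of $2$. For each of them and each $j$, put
$$\Sigma_j(\tau'):=\sum_{i=1}^n\frac{\mathbf 1\{U_{ij}<\tau_j',\ V_i\le\tau'\}}{\lambda+np^{-1}g(U_i\wedge\tau')}.$$
The summands lie in $[0,1/\lambda]$ and $\mathbf E\Sigma_j\le\tau_j'$, whence $\mathbf Ee^{\lambda\Sigma_j}\le e^{2\lambda\tau'_j}$. Outside an event of probability $Cn^{-1}\log^dn$, we thus have $\Sigma_j(\tau')\le2\tau'_j+t/\log n$ for all $j$ and $\tau'$, and all the $U_{ij}$ exceed $n^{-2}$.

In that case $\Psi(z)\le1$ forces $\tau\ge n^{-2}\mathbf e$. Choose $\tau'$ with $\tau\le\tau'\le2\tau$. By (1.2) and (4.3), for every $j$,
$$3t\le\widehat\mu_z(u_j<\tau_j)\le4D\,\Sigma_j(\tau')\le4D(4\tau_j+t/\log n).$$
Hence $\tau_j\ge t/(8D)$. ∎

Call $s(u):=\min(1,u_1/t,\dots,u_d/t)$ the *depth* of $u$. For a Borel set $E$, $\zeta\in[1/B,B]^d$ and $0\le x\le\zeta$, put
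$$\Delta_E(x,\zeta):=t^{-1}\{\mathbf F(z)\widehat\mu_z-\mu\}(A_{tx}\cap E).$$
The second lemma bounds this error uniformly in the threshold. Its suprema are taken over $(x,\zeta)$.

**Lemma 4.2.** *Let $0<\eta<1$ and $S:=E\cap\{s(u)>\eta\}$. Suppose that $1/g(u\wedge t\mathbf e)\le nt\eta^2\varphi(u)$ on $S$, where $\varphi\ge1$. Put $J:=t^{-1}\int_S\varphi\,d\mu$ and*
$$f_{x,\zeta}(u,v):=\frac pt\,\frac{\mathbf 1\{u\in A_{tx}\cap S,\ v\le t\zeta\}}{g(u\wedge t\zeta)}.$$
*Then $\mathbf E\sup|(\mathbb P_n-P)f_{x,\zeta}|\le C\eta\sqrt J$, and*
$$\mathbf E\Big[\mathbf 1_{\Omega_n}\sup|\Delta_E-(\mathbb P_n-P)f_{x,\zeta}|\Big]\le C\eta\big(\eta\log^2n+\sqrt{t\log n}\big)J+Ct^{-1}\mu(E\setminus S).\tag{4.4}$$

*Proof.* Let $\Phi(u,v):=pt^{-1}\mathbf 1\{v\le tB\mathbf e\}/g(u\wedge tB^{-1}\mathbf e)$. By (4.1), $g(u\wedge t\zeta)\asymp g(u\wedge t\mathbf e)$ uniformly in $u$ and $\zeta$. So, for any function $\phi(u)\ge0$,
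$$P(\Phi\phi)\le\frac Ct\int\phi\,d\mu,\qquad P(\Phi^2\phi)\le\frac C{t^2}\int\frac{\phi(u)\,\mu(du)}{g(u\wedge t\mathbf e)}.\tag{4.5}$$
The functions $f_{x,\zeta}$ have envelope $\Phi\mathbf 1_S$. The measure $d\Pi:=\Phi^2\mathbf 1_S\,dP$ has total mass at most $Cn\eta^2J$.

Let $x\le x'$ and $\zeta\le\zeta'$. Every $f$ with parameters between these lies between
$$f^-:=\frac pt\frac{\mathbf 1\{u\in A_{tx}\cap S,\ v\le t\zeta\}}{g(u\wedge t\zeta')}\quad\text{and}\quad f^+:=\frac pt\frac{\mathbf 1\{u\in A_{tx'}\cap S,\ v\le t\zeta'\}}{g(u\wedge t\zeta)}.$$
With $G:=\{v\le t\zeta',\ v\not\le t\zeta\}$, we have
$$f^+-f^-\le\Phi\mathbf 1_S\Big[\mathbf 1_{A_{tx'}\setminus A_{tx}}(u)+\mathbf 1_G(v)+\Big(1-\frac{g(u\wedge t\zeta)}{g(u\wedge t\zeta')}\Big)\Big].$$
Under $\Pi$, the conditional law of $v$ given $u$ is that of $\mathbf V$ given $\mathbf V\le u\wedge tB\mathbf e$. The term in round brackets is therefore at most $C\,\Pi(G\mid u)$. Since also $f^+-f^-\le\Phi\mathbf 1_S$, we obtain
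$$P(f^+-f^-)^2\le C\sum_j\big\{\Pi(tx_j\le u_j<tx'_j)+\Pi(t\zeta_j<v_j\le t\zeta'_j)\big\}.\tag{4.6}$$
These margins of $\Pi$ have no atoms in the relevant ranges. Cut each of the $2d$ parameter axes into $O(\xi^{-2})$ intervals of equal $\Pi$-mass. This gives the brackets required in (F2), and the first assertion follows.

Next, $Pf_{x,\zeta}=t^{-1}\mu(A_{tx}\cap S)$. Because $x\le\zeta$, we also have
$$\frac{\mathbf F(z)}t\widehat\mu_z(A_{tx}\cap E)=\frac1n\sum_{i=1}^n\frac pt\frac{\mathbf 1\{U_i\in A_{tx}\cap E,\ V_i\le t\zeta\}}{g(U_i\wedge t\zeta)}\cdot\frac{\bar R_i}{\lambda+R_i}.$$
If $U_i\in S$, then $1/\bar R_i\le Ct\eta^2\varphi(U_i)$. By (4.3), the last factor then differs from $1$ by at most $C\eta(\eta\log^2n+\sqrt{t\log n})\varphi(U_i)$. If $U_i\in E\setminus S$, that factor is at most $2$. Bounding the rest of each summand by $\Phi$ and using (4.5) proves (4.4). ∎

The increments of $\widehat L$ only involve points in the *window*
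$$T:=\{u:\ \delta t/2\le u_j<3t\text{ for some }j\}.$$
The third lemma uses homogeneity to show that little of the window's mass lies at small depth. It is the reason why no logarithm appears in (2.2) at $b=1$. For $i\ne j$, let $m_{ij}(s):=\nu(w_i<s,\ \delta/2\le w_j<3)$.

**Lemma 4.3.** *We have $\int_0^\infty s^{-1}dm_{ij}(s)\le\log(6/\delta)$. Moreover, for $\varepsilon<s_0\le\delta/4$,*
$$\frac1t\int_{T\cap\{\varepsilon<s(u)\le s_0\}}\frac{\mu(du)}{s(u)}\le\sum_{i\ne j}\Big(\int_0^{s_0}\frac{dm_{ij}(s)}s+\frac{4\beta}\varepsilon\Big),\tag{4.7}$$
$$t^{-1}\mu(T\cap\{s(u)\le\varepsilon\})\le\sum_{i\ne j}\big(m_{ij}(\varepsilon)+2\beta\big).\tag{4.8}$$

*Proof.* By Fubini's theorem and homogeneity,
$$\int_0^\infty\frac{dm_{ij}(s)}s=\int_0^\infty\frac{m_{ij}(y)}{y^2}dy=\int_0^\infty\nu\Big(w_i<1,\ \frac\delta{2y}\le w_j<\frac3y\Big)\frac{dy}y\le\log\frac6\delta.$$
Furthermore,
$$m_{ij}(s)=3-\delta/2-\ell(3\mathbf e_j+s\mathbf e_i)+\ell(\tfrac\delta2\mathbf e_j+s\mathbf e_i).$$
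Hence $t^{-1}\mu(u_i<st,\ \delta t/2\le u_j<3t)$ differs from $m_{ij}(s)$ by at most $2\beta$, for $s\le1$. If a point of $T$ has depth at most $\delta/4$, its smallest coordinate $i$ differs from any coordinate $j$ that places it in $T$. Summing over $i\ne j$ gives (4.8), and an integration by parts gives (4.7). ∎

### 4.2. Proof of Theorem 2.1

*Step 1: a rough bound.* Apply Lemma 4.2 with $E=A_{tB\mathbf e}$, $\eta=\sigma$ and $\varphi=D$, and write $\Delta$ for this $\Delta_E$. Here $J\le C$ and $t^{-1}\mu(E\setminus S)\le d\sigma$, so $\mathbf E[\mathbf 1_{\Omega_n}\sup|\Delta|]\le C\sigma$. Thus, outside an event of probability $Ck^{-c}$, the event $\Omega_n$ and the conclusion of Lemma 4.1 hold, and $\sup|\Delta|\le\sqrt\sigma$.

Since $\mathbf F(z)=1-O(t)$, this implies that, uniformly in $\zeta\in[1/B,B]^d$,
$$t^{-1}\widehat\mu_z(u_j<\tau_j)=\zeta_j+O(\sqrt\sigma+t).$$
The point with $\zeta=4\mathbf e$ has $\mathbf ER(z,z)\ge k/(2t)$, so by (F1) it competes in the definition of $Z$. Therefore $\Psi(Z)=O(\sqrt\sigma+t)$. By Lemma 4.1, the last display applies to the vector $\widehat\zeta$ corresponding to $Z$, which gives
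$$\widehat\zeta=4\mathbf e+O(\sqrt\sigma+t).\tag{4.9}$$

*Step 2: a sharp bound in the window.* The definition of $\varepsilon$ gives $nt\,g_*(t,s)\ge s/\varepsilon^2$ for $s>\varepsilon$. For $u\in T$, (4.1) gives $g(u\wedge t\mathbf e)\ge c\,g_*(t,s(u))$. So Lemma 4.2 applies with $E=T$, $\eta=\varepsilon$ and $\varphi(u)=C/s(u)$.

By (4.7) and $\mu(T)\le3dt$, we have $J\le C(1+\beta/\varepsilon)$. The uniform margins of $\mu$ also give $J\le C\log n$ and $t^{-1}\mu(T\setminus S)\le d\varepsilon$. Hence $\omega:=\sup|\Delta_T|$ satisfies
$$\mathbf E[\mathbf 1_{\Omega_n}\omega]\le C\varepsilon(1+J)\le C\min(\varepsilon+\beta,\ \varepsilon\log n).\tag{4.10}$$
By (4.2), we may also assume that $\omega\le\sqrt\sigma$, after discarding another event of probability $Ck^{-c}$.

*Step 3: the remaining error is a translation.* Put $\pi:=\mathbf F(Z)=1-O(t)$ and $\widehat H(x):=\pi t^{-1}\widehat\mu_Z(A_{tx})$. Write $\Delta_T(x)$ for $\Delta_T(x,\widehat\zeta)$.

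Fix a nonempty set $I\subset\{1,\dots,d\}$. Let $x_j\in[\delta/2,3]$ for $j\in I$, and $x_j=0$ otherwise. Each coordinate of a point outside $T$ is either below $\delta t/2$ or at least $3t$. Consequently $A_{tx}\setminus T$ does not depend on such $x$, and
$$\widehat H(x)=t^{-1}\mu(A_{tx})+\Delta_T(x)-h_I\tag{4.11}$$
for a random constant $h_I$. Comparison with $\Delta$ shows that $|h_I|\le2\sqrt\sigma$. Let $h$ be the vector with coordinates $h_j:=h_{\{j\}}\mathbf 1\{j\in I\}$.

For $y_j>0$, the rescaled quantile $q_j(y_j):=\overline{\mathbf F}_j(\widehat Q_j(y_j))/t$ equals $\sup\{\xi:\widehat H(\xi\mathbf e_j)\le\pi y_j\}$, while $q_j(0)=0$. Apply (4.11) to the singleton $\{j\}$ and use monotonicity. For $j\in I$, this yields
$$|q_j(y_j)-\pi y_j-h_j|\le\omega,\qquad y_j\in[3\delta/4,5/2].$$
Now $\pi\widehat L(y)=\widehat H(q(y))$. Using (4.11), the Lipschitz property and homogeneity, we get
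$$\widehat L(y)=\ell(y+h/\pi)-h_I/\pi+O(\omega+\beta),\tag{4.12}$$
uniformly over vectors $y$ with support $I$ and nonzero coordinates in $[3\delta/4,5/2]$.

*Step 4: removing the translation.* Let $x$ have support $I$ and nonzero coordinates in $[\delta,1]$. By (4.12),
$$\widehat\ell_t(x)=\max_y\{\ell(x+y+h/\pi)-\ell(y+h/\pi)\}+O(\omega+\beta).$$
Subadditivity bounds the maximum by $\ell(x)$. The point $y=x-h/\pi$ is allowed, because $\sqrt\sigma=o(1/\log n)$, and it gives $\ell(2x)-\ell(x)=\ell(x)$. Hence $\|\widehat\ell_t-\ell\|_\delta\le C(\omega+\beta)$. Markov's inequality and (4.10) give the stated bound. Consistency follows from (4.2). ∎

### 4.3. Proof of Theorem 2.2

Here $\varepsilon_n$ and $g_*$ are computed from $g_0$, and constants may also depend on $K$ and $\rho$.

*Upper bound.* Taking $t=n^{-1/(2+2\alpha)}$ in (4.1) and (4.2) shows that $r_n\le n^{-c}$. Since $\varepsilon_n$ is nonincreasing, $\varepsilon_n(t_n)\le2r_n$. In particular $nt_ng_0(t_n\mathbf e)\ge(2r_n)^{-2}$, so $t_n$ is admissible throughout $\mathcal P$.

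Every member of $\mathcal P$ satisfies (1.2) with constant $DK^2$ and has $\beta(t_n)\le Cr_n$. Its own $\varepsilon_n(t_n)$ is at most $2\sqrt K\,r_n$. Theorem 2.1 gives the claim.

*Lower bound.* Let $t:=(r_n/2)^{1/\rho}$, so that $\varepsilon_n(t)\ge r_n$. There is then $s_0\in[r_n/2,1]$ with $nt\,g_*(t,s_0)\le4s_0/r_n^2$. Put $s:=s_0/4$. For some index $j$,
$$r_n/8\le s\le1/4,\qquad nt\,g_0\big(st\mathbf e+(1-s)t\mathbf e_j\big)\le16s/r_n^2.\tag{4.13}$$
Fix $0<\kappa\le1/32$, put $\theta_1:=\kappa r_n/s\le1/4$, and let $\theta\in\{0,\theta_1\}$.

Take $\xi$ uniform on $(0,1)$ and set $\widetilde U_i:=\xi$ for all $i\ne j$. With probability $1/2$, independently of $\xi$, set $\widetilde U_j:=\xi$ too. Otherwise proceed as follows:

- If $\xi>s$, draw $\widetilde U_j$ uniformly from $(1/2,1)$.
- If $\xi\le s$, set $\widetilde U_j:=\xi/(2s)$ with probability $1/2+\theta\mathbf 1\{\xi\le st\}$, and $\widetilde U_j:=\xi/s$ with the remaining probability.

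Let $\widetilde V$ be independent of $\widetilde U$, with df $g_0$. Put $\mathbf X_i:=1/\widetilde U_i-1$ and $\mathbf Y_i:=1/\widetilde V_i-1$ for all $i\le d$.

We first check that both couples belong to $\mathcal P$. For $w\in[0,1/2]^d$, write $\bar w:=\max_{i\ne j}w_i$, $M_1:=sw_j\vee\bar w$ and $M_2:=2sw_j\vee\bar w$. Then
$$\mathbf P(\widetilde U\in A_w)=\tfrac12(w_j\vee\bar w)+\tfrac14(M_1+M_2)+\tfrac\theta2(M_2\wedge st-M_1\wedge st).$$
Let $H_\theta(w)$ be the homogeneous function obtained by deleting both caps $\wedge\,st$. The caps have no effect on the difference when $w_j\le t/2$, and $0\le M_2-M_1\le sw_j$. Thus
$$|\mathbf P(\widetilde U\in A_w)-H_\theta(w)|\le\tfrac12\theta sw_j\mathbf 1\{w_j>t/2\}.\tag{4.14}$$
Put $c_\theta:=H_\theta(\mathbf e_j)=\frac12+\frac34s+\frac12\theta s\in[\frac12,\frac34]$. Define $\ell_\theta(u)$ as $H_\theta(u)$ with $u_j$ replaced by $u_j/c_\theta$. This function is 1-Lipschitz in $u_j$.

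The variables $\widetilde U_i$, $i\ne j$, are uniform. The df of $\widetilde U_j$ is continuous and strictly increasing, and its value at $w_j$ lies between $w_j/2$ and $2w_j$. Given $u$, let $w$ be the corresponding vector of marginal quantiles of $\widetilde U$. Then $u/2\le w\le2u$, so $g(u)=g_0(w)$ lies between $g_0(u)/D$ and $Dg_0(u)$.

If $\max_iu_i\le1/4$, applying (4.14) at $w$ and at $w_j\mathbf e_j$ gives
$$|\mu(A_u)-\ell_\theta(u)|\le\theta sw_j\mathbf 1\{w_j>t/2\}\le4^{1+\rho}\kappa\,u_j^{1+\rho},$$
where we used $\theta s\le2\kappa t^\rho$. If $\max_iu_i>1/4$, then (2.1) follows from $K\ge4^{1+\rho}d$. So both couples lie in $\mathcal P$, with $\ell=\ell_\theta$.

Since $2s\le c_\theta\le1$, we have $\ell_\theta(\mathbf e)=\frac12+\frac1{2c_\theta}$. Therefore
$$\ell_0(\mathbf e)-\ell_{\theta_1}(\mathbf e)\ge\theta_1s/4=\kappa r_n/4.\tag{4.15}$$

It remains to compare the laws $P_0$ and $P_{\theta_1}$ of a recorded couple. The two laws of $\widetilde U$ have likelihood ratio $1+\phi$, where $|\phi|\le2\theta_1\le1/2$. The function $\phi$ vanishes outside a set of probability $st/2$, on which $\widetilde U_j\le t$ and $\widetilde U_i\le st$ for $i\ne j$. We have $dP_{\theta_1}/dP_0=(1+\phi)/(1+P_0\phi)$, and $p\ge c$. So (4.13) yields
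$$n\chi^2(P_{\theta_1},P_0)\le4nP_0\phi^2\le C\theta_1^2s^2/r_n^2=C\kappa^2.$$
The total variation distance between the two sample laws is at most $\frac12(e^{C\kappa^2}-1)^{1/2}$, which is below $1/2$ for small $\kappa$. By (4.15), any estimator errs by at least $\kappa r_n/8$, with probability at least $1/4$, under one of the two laws. ∎

### 4.4. Proof of Theorem 2.3

We keep the notation of Steps 2 and 3 above, and let constants depend on $c_0$. Condition (i) gives $\varepsilon\asymp k^{-1/2}$, so $\beta=o(\varepsilon)$ and $J=O(1)$. By Lemma 4.3, $m_{ij}(\varepsilon)\le\varepsilon\int_0^\varepsilon s^{-1}dm_{ij}=o(\varepsilon)$. Hence (4.4) and (4.8) show that, uniformly,
$$\Delta_T(x,\zeta)=(\mathbb P_n-P)f_{x,\zeta}+o_{\mathbf P}(k^{-1/2}).$$

We apply (F3) to the functions $\sqrt{k/(pn)}\,f_{x,\zeta}$, for $(x,\zeta)\in[0,3]^d\times[3,5]^d$. Their envelope is $\Phi_n:=\sqrt{k/(pn)}\,\Phi\mathbf 1_S$. On $T$, condition (i) gives $g(t\mathbf e)/g(u\wedge t\mathbf e)\le C/s(u)$. By (4.5) and (4.7), we get $P\Phi_n^2=O(1)$ and
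$$\lim_{s_0\downarrow0}\limsup_{n\to\infty}P\Phi_n^2\mathbf 1\{s(u)\le s_0\}=0.$$
It therefore suffices to check the remaining conditions of (F3) on $\{s(u)>s_0\}$, for fixed $s_0$.

On this set $\Phi_n\le Cs_0^{-1}\sqrt{n/k}=o(\sqrt n)$, which gives the Lindeberg condition. By monotonicity, the convergence in (ii) is uniform on $[s_0,B]^d$, and $\psi>0$ by (4.1).

Now multiply (4.6) by $k/n$. Its first terms are at most $C(x'_j-x_j)/s_0$, since $\mu$ has uniform margins. Its second terms are bounded by a constant, depending on $s_0$, times increments of $g(t\,\cdot)/g(t\mathbf e)$ of length at most $\zeta'_j-\zeta_j$ in $[s_0,B]^d$. This proves the required $L^2$-continuity.

The covariances converge by the vague convergence of $t^{-1}\mu(t\,\cdot)$, since the sets involved have $\nu$-null boundaries and the products of the means are $O(k/n)=o(1)$. At $\zeta=4\mathbf e$, the limit is
$$\int_{A_x\cap A_{x'}\cap T_0}\frac{\nu(dw)}{\psi(w\wedge4\mathbf e)},\qquad T_0:=\{w:\delta/2\le w_j<3\text{ for some }j\}.$$
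It is finite by (i) and Lemma 4.3. From (F3) and (4.9), we conclude that
$$\sqrt{k/p}\,\Delta_T(x)\overset{\mathcal D}\to\mathbf W(A_x\cap T_0)$$
as a process on $[0,3]^d$, with a continuous limit.

We can now refine Step 3, with $I=\{1,\dots,d\}$. Since $h\to0$ and $\pi\to1$ in probability, asymptotic equicontinuity gives, uniformly,
$$q_j(y_j)=\pi y_j+h_j-\Delta_T(y_j\mathbf e_j)+o_{\mathbf P}(k^{-1/2}).$$
Put $\Xi(y):=\Delta_T(y)-\sum_j\partial_j\ell(y)\Delta_T(y_j\mathbf e_j)$. By (4.11) and (iii),
$$\widehat L(y)=\ell(y+h/\pi)-h_I/\pi+\Xi(y)+o_{\mathbf P}(k^{-1/2}).$$
The neighbourhood defining $\widehat\ell_t(x)$ shrinks to $x$. Throughout it, $\Xi(x+y)-\Xi(y)=\Xi(2x)-\Xi(x)+o_{\mathbf P}(k^{-1/2})$. Step 4 then gives, uniformly on $[\delta,1]^d$,
$$\widehat\ell_t(x)-\ell(x)=\Xi(2x)-\Xi(x)+o_{\mathbf P}(k^{-1/2}).$$
Finally, $\partial_j\ell(2x)=\partial_j\ell(x)$, and the sets $A_{2x}\setminus A_x$ and $\{x_j\le w_j<2x_j\}$ lie in $T_0$. The result follows. ∎

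### 4.5. Proof of Theorem 2.4

All statements below hold with probability tending to one. The levels $t_0$ and $t_0^2$ are admissible, since each has $k\ge c\sqrt n$. By (4.9), (4.1), (1.3) and (F1),
$$R(Z(t_0),Z(t_0))\asymp nt_0^a,\qquad\min_jR(z^j,z^j)\asymp nt_0^{a+b}.$$
Hence $|\widehat a-a|+|\widehat b-b|=O(1/\log n)$. It follows that every $t\in\mathcal T$ is admissible and that $\widehat\varepsilon(t)\asymp\varepsilon_n(t)$ uniformly on $\mathcal T$.

There are $O(\log n)$ admissible levels of the form $2^{-m}$. Theorem 2.1 with $M=(\log n)^{3/2}$ and a union bound give
$$\|\widehat\ell_t-\ell\|_\delta\le C(\log n)^{3/2}\{\varepsilon_n(t)+t^\rho\}\quad\text{for all }t\in\mathcal T.$$
Let $t^\circ$ be a power of $2$ within a factor $2$ of $r_n^{1/\rho}$. By (2.2), $t^\circ\in\mathcal T$, $\varepsilon_n(t^\circ)\asymp r_n$, and $t^\rho\le C\varepsilon_n(t)$ for $t\le t^\circ$. So $t^\circ$ passes the test defining $\widehat t$, and $\widehat t\ge t^\circ$. Therefore
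$$\|\widehat\ell_{\widehat t}-\ell\|_\delta\le\widehat\varepsilon(t^\circ)\log^2n+\|\widehat\ell_{t^\circ}-\ell\|_\delta\le Cr_n\log^2n.\qquad∎$$

**Concluding note**

Truncation hides two kinds of tail mass. Mass with no coordinate near the threshold only translates the empirical tail dependence function, and the largest increment removes its effect. Mass with one coordinate near the threshold and the others far beyond it cannot be removed, and it determines the minimax rate. In the models of Section 3 with $b=\max_j\gamma_{1j}/\gamma_{2j}$, the resulting transition lies at $\gamma_1=\gamma_2$, the boundary of the univariate Lynden-Bell theory.

The lower bound is a worst-case statement. We have not treated the norm with $\delta=0$, nor shown that the factor $\log^2n$ in Theorem 2.4 is needed. The finite-sample behaviour of the estimator remains to be studied.
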